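# Slip Analysis and Accuracy Limits of Residual-Gated Wheel Odometry for Calibrated 4WIS4WID Mobile Robots

Claude

*Autonomous unpublished manuscript*

**Abstract**—The eight encoders of a four-wheel independently steered and driven (4WIS4WID) robot overdetermine its planar twist, and the least-squares residual has been proposed as a gate against wheel slip. Kinematics gives this gate no guarantee, since a three-dimensional space of slips leaves no residual. We show that force balance supplies a guarantee, and we find its limits. We assume a rigid planar robot with point contacts, known wheel intrinsics and unknown friction magnitudes. For isotropic friction without net load (level ground, negligible inertia), we determine the best constant in $\|\text{slip}\|\le\kappa\|\text{residual}\|$ for every wheel layout. For a rectangle with diagonal $D$ and short side $d$ it is $2D/d$. A square robot then reveals at least $1/8$ of its squared slip, and no four-wheel layout can guarantee more than $1/(4+2\sqrt2)$. When the load uses a fraction $\eta<1$ of the Coulomb traction, the constant of a rectangle is $2D/(d\sqrt{1-\eta^2})$ up to an additive error of 2, and we find the yaw-rate constant of every layout exactly. At $\eta=1$ no bound exists. In this model, no function of the encoder readings improves the worst-case twist error of least squares by more than a factor of 2, or its yaw-rate constant on a rectangle by more than $\sqrt2$.

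## I. INTRODUCTION

A 4WIS4WID robot uses eight actuators to produce a three-dimensional planar twist. Whenever the actuators disagree, some tire must slip. Gravity adds to the slip on slopes and walls, where these platforms are used for inspection [2].

Ćaran et al. [1] extend visual-inertial-wheel odometry with online calibration [3] to such robots. They recover the twist by least squares from four rolling and four lateral constraints, and they analyse observability under the assumption that no wheel slips. Their Remark 5 proposes to reject slip by thresholding the residual $\mathbf e_\perp$ of this fit. They give no bound on the error of an accepted sample, and leave the dynamics of slip to future work.

Slip detection from redundant wheel measurements goes back at least to Muir and Neuman [4]. Alexander and Maddocks [5] compute the motion caused by incompatible wheel velocities for a given Coulomb friction model. Wu et al. [6] find in experiments on multi-legged robots that Coulomb and linear friction laws predict similar body velocities. Bounds that hold for every distribution of support forces are a classical theme in the mechanics of pushing [7], [8].

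The closest mathematical work concerns scaled projections. Weighted least-squares projectors are bounded uniformly over positive diagonal weights [9], [10], and the bound is determined by square subsystems [11], [12]. Complex weights for complex-linear problems are treated in [13]. Friction leads to a different class of weights: the problem is only real-linear, and the two rows of a wheel are scaled and rotated together. Remark 2 compares our constant with the classical one.

To our knowledge, the amount of slip that can pass a residual gate has not been determined. For a rigid planar robot with known intrinsics, our contributions are the following.

- For isotropic friction without net load, we find the exact worst-case ratio of slip to residual for every layout, and a lower bound common to all four-wheel layouts (Theorem 1, Proposition 1).
- For loads below the traction limit and boundedly anisotropic tires, we find the exact yaw-rate constant, and the slip constant up to an additive term that depends only on the number of wheels (Theorem 2).
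- We prove lower bounds for every odometry formula that uses only the encoders. In the unloaded isotropic case we give a yaw-rate formula that is optimal for each reading (Theorem 3).

Proposition 2 shows that the gate cannot itself verify the intrinsics, even with a perfect camera and IMU.

## II. 4WIS4WID WHEEL ODOMETRY UNDER SLIP

We identify the plane with $\mathbb C$ and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ and $a\times b=\operatorname{Im}(\bar ab)=\langle ia,b\rangle$. The space $\mathbb C^n$ carries the corresponding real inner product. Products of vectors are taken entrywise.

### A. Kinematic Model

The robot has $n\ge2$ wheels at distinct points $p_j$, with the origin at their centroid. Let

$$R^2=\frac1n\sum_j|p_j|^2,\qquad d_{jk}=|p_j-p_k|,\qquad d=\min_{j\ne k}d_{jk}.$$

Wheel $j$ has radius $r_j$, drive rate $\omega_{d_j}$ and steering angle $\delta_j$. Its *reading* is $m_j=r_j\omega_{d_j}e^{i\delta_j}$.

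A twist $(\nu,\omega)\in\mathbb C\times\mathbb R$ moves the wheels with the *rigid field* $u_j=\nu+i\omega p_j$. Rigid fields form a real three-dimensional space $\mathcal R$, with orthogonal projector $\Pi$. A nonzero rigid field vanishes at no more than one wheel.

Rotating the two constraints of each wheel into the body frame is an orthogonal transformation. The least-squares odometry of [1] is therefore

$$\hat u=\Pi m,\qquad e=m-\Pi m,\qquad \|e\|=\|\mathbf e_\perp\|.$$

The slip $s=u-m$ and the odometry error satisfy

$$\|s\|^2=\|u-\hat u\|^2+\|e\|^2,\qquad \|u-\hat u\|^2=n|\nu-\hat\nu|^2+nR^2(\omega-\hat\omega)^2. \tag{1}$$

Every slip in $\mathcal R$ has zero residual.

For forces $g\in\mathbb C^n$, let $F=\sum_jg_j$ be the resultant and $M_q=\sum_j(p_j-q)\times g_j$ the moment about $q$. We write $M_k$ for $M_{p_k}$ and $M_0$ for the moment about the origin. Then

$$\langle g,u\rangle=\langle F,\nu\rangle+M_0\,\omega,\qquad n\|\Pi g\|^2=|F|^2+M_0^2/R^2. \tag{2}$$

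Forces are *internal* if $\Pi g=0$. A nonzero internal force has at least two nonzero entries. Opposite forces at two wheels, directed along the line joining them, are internal.

### B. Force Balance

Fix $0\le\gamma<\pi/2$. We call a slip $s$ *$\gamma$-balanced* if there is a nonzero internal force $f$ with

$$-\langle f_j,s_j\rangle\ge|f_j|\,|s_j|\cos\gamma\qquad\text{for all }j. \tag{3}$$

A rigid field $u$ is *feasible* for the reading $m$ if $u-m$ is $\gamma$-balanced. The single angle $\gamma$ accounts for both anisotropy and load.

**Lemma 1.** *Let $\tau_j$ be the tire forces and let $T_j>0$. Suppose that*

- *at each slipping wheel, $|\tau_j|\ge T_j$ and the angle between $\tau_j$ and $-s_j$ is at most $\gamma_0$;*
- *some forces $\tau^0$ with the same resultant and moment as $\tau$ satisfy $|\tau_j^0|\le\eta T_j$ for all $j$.*

*If $\gamma=\gamma_0+\arcsin\eta<\pi/2$, then $s$ is $\gamma$-balanced. Conversely, every $\gamma$-balanced slip occurs under isotropic Coulomb friction with limits $T_j\ge0$ and a load with $\eta=\sin\gamma$.*

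*Proof.* If $s=0$, any nonzero internal force satisfies (3). Otherwise take $f=\tau-\tau^0$, which is internal. At a slipping wheel $|\tau_j^0|\le\eta|\tau_j|$, so $f_j$ is nonzero and within an angle $\arcsin\eta$ of $\tau_j$. This gives (3).

For the converse, set $T_j=|f_j|/\cos\gamma$. Let $\tau_j=-T_js_j/|s_j|$ at slipping wheels and $\tau_j=f_j$ elsewhere, and put $\tau^0=\tau-f$. At a slipping wheel, (3) gives $|\tau_j^0|^2\le T_j^2(1+\cos^2\gamma-2\cos^2\gamma)=T_j^2\sin^2\gamma$. ∎

By the Newton–Euler equations, the resultant and moment of $\tau$ are fixed by the inertial, gravitational and other loads. Thus $\eta$ is the fraction of the traction needed to carry those loads. We call the robot *unloaded* if $\tau$ is internal, as on level ground when inertia is neglected. We call friction *isotropic* if every slipping tire exerts a nonzero force directly opposite to its slip. An unloaded robot with isotropic friction has $\gamma=0$, whatever the force magnitudes are.

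Let $\kappa(\gamma)$ and $\chi(\gamma)$ be the smallest constants such that

$$\|s\|\le\kappa(\gamma)\|e\|,\qquad |\omega-\hat\omega|\le\chi(\gamma)\|e\| \tag{4}$$

for all readings and all feasible fields. By (1), the best constant for the twist error $\|u-\hat u\|$ is $\sqrt{\kappa^2-1}$.

### C. Feasible Twists as Scaled Projections

Let $\mathcal Z_\gamma$ consist of the $z\in\mathbb C^n$ that have at least two nonzero entries and satisfy $\operatorname{Re}z_j\ge|z_j|\cos\gamma$ for all $j$. Put

$$\mathcal G_\gamma=\{zv:\ z\in\mathcal Z_\gamma,\ 0\ne v\in\mathcal R\}.$$

**Lemma 2.** *For $z\in\mathcal Z_\gamma$ there is a unique rigid field $P_zm$ for which $z(P_zm-m)$ is internal. It is feasible for $m$. Every feasible field is a limit of fields $P_zm$ with the same $m$ and all $z_j\ne0$. Moreover,*

$$\kappa=\sup_{g\in\mathcal G_\gamma}\frac{\|g\|}{\|\Pi g\|}=\sup_{z\in\mathcal Z_\gamma}\|P_z\|,\qquad \chi^2=\sup_{\substack{g\in\mathcal G_\gamma\\F=0,\ M_0=1}}\|g\|^2-\frac1{nR^2}. \tag{5}$$

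*Proof.* Let $Z$ be multiplication by $z$. For a nonzero rigid field $v$ we have $\langle v,Zv\rangle=\sum_j\operatorname{Re}z_j\,|v_j|^2>0$. Hence $P_z=(\Pi Z|_{\mathcal R})^{-1}\Pi Z$ exists, projects onto $\mathcal R$, and is continuous in $z$.

For $s=P_zm-m$, the internal force $-zs$ satisfies (3). If it is zero, then two wheels do not slip, and an internal force on those two wheels satisfies (3). So $P_zm$ is feasible.

Now let $u$ be feasible, with $f$ as in (3), and let $S=\{j:s_j=0\}$. Set $z_j=1/\varepsilon$ on $S$ and $z_j=-f_j/s_j$ elsewhere. Then $z\in\mathcal Z_\gamma$. With $v=P_zm-u$, the force $z(s+v)+f$ is internal. Pairing it with $v$ gives

$$\sum_j\operatorname{Re}z_j\,|v_j|^2=-\sum_{j\in S}\langle f_j,v_j\rangle\le\frac1{2\varepsilon}\sum_{j\in S}|v_j|^2+\frac\varepsilon2\|f\|^2 .$$

The left side is therefore at most $\varepsilon\|f\|^2$. At least two of the $\operatorname{Re}z_j$ stay bounded away from zero as $\varepsilon\to0$, so $v\to0$. By continuity, zero weights can then be replaced by small positive ones.

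It remains to evaluate (4) on the fields $P_zm$. The transpose of $P_z$ is $\bar Z(\Pi\bar Z|_{\mathcal R})^{-1}\Pi$. As $z$ and the nonzero rigid field $a$ vary, $g=P_z^\top a$ ranges over $\mathcal G_\gamma$, and $\Pi g=a$. Also

$$\langle a,P_zm\rangle=\langle g,m\rangle,\qquad \langle a,P_zm-\hat u\rangle=\langle g,e\rangle. \tag{6}$$

The maximum of $\langle g,e\rangle$ over unit residuals is $(\|g\|^2-\|a\|^2)^{1/2}$. Taking all unit $a$ and using (1) gives $\kappa$. The rigid field $a$ with $F=0$ and $M_0=1$ satisfies $\langle a,u\rangle=\omega$ and $\|a\|^2=1/(nR^2)$, which gives $\chi$. ∎

**Remark 1.** Condition (3) allows wheels without traction. If all $z_j\ne0$, however, the converse in Lemma 1 gives $T_j>0$ at every slipping wheel, and the other limits can be increased freely. By Lemma 2, all worst-case constants below are therefore unchanged if every tire must obey Coulomb friction with a positive limit.

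## III. SLIP ANALYSIS

### A. Forces Carried by Two Wheels

Consider a segment with endpoints $q,q'$ and half-length $\sigma$. Rotate the axes so that the first is parallel to it, and let $x+iy$ be its midpoint. Define

$$B=\operatorname{diag}\left(1,\tfrac12,0\right)+\frac{bb^\top}{2\sigma^2},\qquad b=(y,\,-x,\,R)^\top. \tag{7}$$

We write $B_{jk}$ for the matrix of the segment joining $p_j$ and $p_k$.

Let $W=(F_x,F_y,M_0/R)^\top$, so that $|W|^2=n\|\Pi g\|^2$. The moments about the endpoints are $b^\top W\pm\sigma F_y$. Hence

$$W^\top BW=|F|^2+\frac{2M_qM_{q'}}{|q-q'|^2}. \tag{8}$$

For $\ell>1$, the matrix $\ell I-B$ is a positive diagonal matrix minus a rank-one term. The Schur complement test gives

$$\lambda_{\max}(B)\ge\ell\iff\frac{y^2}{\ell-1}+\frac{x^2}{\ell-\frac12}+\frac{R^2}{\ell}\ge2\sigma^2. \tag{9}$$

**Lemma 3.** *Fix $j\ne k$ and either sign in $\zeta=e^{\pm i\gamma}(p_j-p_k)/d_{jk}$. Let $B$ belong to the segment from $p_k$ to $q=p_k+2\sigma\zeta$, where $2\sigma=d_{jk}\cos\gamma$. Then $\kappa(\gamma)^2\ge n\lambda_{\max}(B)$.*

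*Proof.* Prescribe $(F,M_0)\ne0$. Put $g_j=i\zeta M_k/(2\sigma)$ and $g_k=F-g_j$, with all other entries zero. Since $p_j-q$ is a real multiple of $i\zeta$, the moment of $g$ about $p_k$ is $M_k$. So $g$ has the prescribed resultant and moment. Using $M_q=M_k-2\sigma\,\zeta\times F$,

$$\|g\|^2=|F|^2-2\langle F,g_j\rangle+2|g_j|^2=|F|^2+\frac{2M_kM_q}{(2\sigma)^2}=W^\top BW.$$

Take $v_l=iM_k(p_l-p_k)+\varepsilon g_k$, with weights $z_k=1/\varepsilon$, $z_j=e^{\pm i\gamma}/(d_{jk}^2\cos\gamma)$ and zero elsewhere. Then $zv\in\mathcal G_\gamma$ tends to $g$ as $\varepsilon\to0$. Apply (5) and maximize over $W$. ∎

### B. The Unloaded Robot

For $\gamma=0$, spreading a load over more wheels never requires more force than the worst pair does.

**Lemma 4.** *Every $g\in\mathcal G_0$ satisfies*

$$\|g\|^2\le|F|^2+2\max_{j\ne k}\frac{M_jM_k}{d_{jk}^2}.$$

*Proof.* Write $g_j=\lambda_jv_j$ with $\lambda_j\ge0$, and rescale $v$ so that $\sum_j\lambda_j=1$. Put

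$$q_j=p_j-\sum_k\lambda_kp_k,\qquad V=\sum_j\lambda_j|q_j|^2=\sum_{j<k}\lambda_j\lambda_kd_{jk}^2>0. \tag{10}$$

Let $\Omega$ be the rotation rate of $v$. Then $v_j=F+i\Omega q_j$ and $M_j=\Omega V-q_j\times F$. In the following sum the cross terms cancel:

$$\begin{aligned}V|v_j|^2+M_j^2&=V|F|^2+\Omega^2V|q_j|^2+\Omega^2V^2+(q_j\times F)^2\\&\le(|F|^2+\Omega^2V)(V+|q_j|^2).\end{aligned} \tag{11}$$

Apply Cauchy–Schwarz to $\lambda_jq_j=-\sum_{k\ne j}\lambda_kq_k$. This gives $\lambda_j^2|q_j|^2\le(1-\lambda_j)(V-\lambda_j|q_j|^2)$, which rearranges to the leverage inequality of linear regression,

$$\lambda_j(V+|q_j|^2)\le V.$$

Multiply (11) by $\lambda_j^2$, use this inequality, and sum over $j$. Since $\sum_j\lambda_jM_j=\Omega V$, we obtain

$$V\|g\|^2+\sum_j\lambda_j^2M_j^2\le V|F|^2+\Big(\sum_j\lambda_jM_j\Big)^2.$$

Therefore

$$\|g\|^2-|F|^2\le\sum_{j<k}\frac{\lambda_j\lambda_kd_{jk}^2}{V}\cdot\frac{2M_jM_k}{d_{jk}^2}.$$

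By (10), the right side is a convex combination. ∎

**Theorem 1.** *For every layout,*

$$\kappa(0)^2=n\max_{j\ne k}\lambda_{\max}(B_{jk}).$$

*If all wheels are equally far from their centroid, then $\kappa(0)=2\sqrt n\,R/d$. In particular, a rectangle with diagonal $D$ has $\kappa(0)=2D/d$.*

*Proof.* Lemma 4, (5) and (8) give the upper bound. Lemma 3 gives the lower bound.

If all $|p_j|=R$, every pair has $x=0$ and $y^2=R^2-\sigma^2$. Then $B_{jk}$ splits into the entry $\frac12$ and a $2\times2$ block with trace $\frac12+R^2/\sigma^2$ and determinant $R^2/(2\sigma^2)$. Its largest eigenvalue is $R^2/\sigma^2=4R^2/d_{jk}^2$. ∎

For an unloaded square robot with isotropic friction, the sharp bounds are thus

$$\|\mathbf e_\perp\|^2\ge\tfrac18\|s\|^2,\qquad \|u-\hat u\|\le\sqrt7\,\|\mathbf e_\perp\|. \tag{12}$$

**Remark 2.** Giving the $2n$ coordinate rows independent weights leads to the classical constant of [9], [11]. It is the largest ratio $\|g\|/\|\Pi g\|$ for $g$ supported on three independent rows, and it bounds $\kappa(0)$ from above. For a rectangle with axes along its sides it also equals $2D/d$, so that particular upper bound can be derived classically. In general it is not sharp. An equilateral triangle has $\kappa(0)=2$. In any axes, however, two of its wheels have a coordinate that differs by a nonzero amount of at most $d/2$, and a couple with this arm has ratio at least $\sqrt8$.

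Moving the wheels can improve (12) only slightly.

**Proposition 1.** *Every layout of four wheels has $\kappa(0)^2\ge4+2\sqrt2$.*

*Proof.* Suppose not, and scale to $R=1$. Apply (9) with $\ell=1+1/\sqrt2$. Every pair of wheels then satisfies

$$(2\sqrt2-2)(x^2+y^2)+2-\sqrt2<2\sigma^2.$$

Let $A_l=(p_1+p_{l+1})/2$ for $l=1,2,3$, so that $\sum_l|A_l|^2=1$. The pairs $\{1,2\}$ and $\{3,4\}$ have midpoints $\pm A_1$ and half-lengths $|A_2\pm A_3|$. The shorter of them gives

$$4|\langle A_2,A_3\rangle|<\sqrt2\,(1-2|A_1|^2).$$

Adding the two analogous inequalities gives $|\langle A_1,A_2\rangle|+|\langle A_1,A_3\rangle|<|A_1|^2/\sqrt2$, and likewise for $A_2$ and $A_3$. The Gram matrix of the $A_l$ is strictly diagonally dominant, hence nonsingular. This is impossible for three vectors in a plane. ∎

### C. Loads and Anisotropic Tires

Define

$$I_k=\sum_l|p_l-p_k|^2=n(R^2+|p_k|^2),\qquad \Lambda=\max_{j\ne k}\frac{\sqrt{2I_k}}{d_{jk}}.$$

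**Theorem 2.** *For every layout and $0\le\gamma<\pi/2$,*

$$\chi(\gamma)^2=\frac2{d^2\cos^2\gamma}-\frac1{nR^2}, \tag{13}$$

$$\frac\Lambda{\cos\gamma}-\sqrt{\frac n2}\le\kappa(\gamma)\le\frac\Lambda{\cos\gamma}+\sqrt n. \tag{14}$$

*If all wheels are equally far from their centroid, the term $\sqrt{n/2}$ can be omitted. In particular, a rectangle satisfies*

$$\frac{2D}{d\cos\gamma}\le\kappa(\gamma)\le\frac{2D}{d\cos\gamma}+2.$$

*Proof.* *Upper bounds.* Let $g=zv\in\mathcal G_\gamma$. Let $t\ge0$ be the amount, if any, by which the largest $|g_l|$ exceeds the sum of the others. The triangle inequality gives $t\le|F|$.

Subtract $t$ from that largest magnitude, and call the resulting magnitudes $\alpha_l$. With $X=\frac12\sum_l\alpha_l$ we have $0\le\alpha_l\le X$. Hence $\sum_l\alpha_l^2\le2X^2$ and

$$\|g\|\le|F|+\sqrt2X. \tag{15}$$

Let $j,k$ index the two smallest $|v_l|$. Since the $\alpha_l$ are at most $X$ and sum to $2X$,

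$$X(|v_j|+|v_k|)\cos\gamma\le\cos\gamma\sum_l|g_l||v_l|\le\langle g,v\rangle. \tag{16}$$

Here $|v_j|+|v_k|>0$.

If $F=0$ and $M_0=1$, then $\langle g,v\rangle$ is the rotation rate of $v$, which is at most $(|v_j|+|v_k|)/d$. So (15) and (16) give $\|g\|\le\sqrt2/(d\cos\gamma)$. By (5), this is the upper bound in (13).

For general $g$, note that $v_l$ is a complex-affine function of $p_l$:

$$v_l=v_j\frac{p_l-p_k}{p_j-p_k}+v_k\frac{p_l-p_j}{p_k-p_j}.$$

Thus $\|v\|\le\Lambda(|v_j|+|v_k|)/\sqrt2$. Since $\langle g,v\rangle\le\|\Pi g\|\|v\|$, (16) gives $\sqrt2X\le\Lambda\|\Pi g\|/\cos\gamma$. Also $|F|\le\sqrt n\|\Pi g\|$ by (2). Now (15) gives the upper bound in (14).

*Lower bounds.* Let $c_{jk}^\gamma$ be the force vector with entries

$$\pm\frac{ie^{i\gamma}(p_j-p_k)}{d_{jk}^2\cos\gamma} \tag{17}$$

at wheels $j$ and $k$, respectively, and zero elsewhere. It belongs to $\mathcal G_\gamma$, with $v$ a rotation about the midpoint of the pair. It has $F=0$, $M_0=1$ and norm $\sqrt2/(d_{jk}\cos\gamma)$. A closest pair proves (13).

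Next apply Lemma 3 to a pair attaining $\Lambda$. The midpoint of its segment is at distance $\sigma$ from $p_k$, so $|b|\ge\sqrt{I_k/n}-\sigma$. Since $\lambda_{\max}(B)\ge|b|^2/(2\sigma^2)$, the lower bound in (14) follows.

Finally, suppose that all $|p_l|=R$, so that $\Lambda=2\sqrt nR/d$. Theorem 1 covers $\gamma=0$. For $\gamma>0$, apply Lemma 3 to a closest pair, with the first axis along $\zeta$. Then $\sigma<R$ and

$$x=\left\langle\tfrac12(p_j+p_k),\zeta\right\rangle,\qquad (x-\sigma)^2+y^2=R^2.$$

As $p_j+p_k$ is perpendicular to $p_j-p_k$, one of the two signs in $\zeta$ gives $x\ge0$. By (9), the desired inequality $\lambda_{\max}(B)\ge R^2/\sigma^2$ is equivalent to

$$\frac{y^2}{R^2-\sigma^2}+\frac{x^2}{R^2-\sigma^2/2}\ge1.$$

If $x\le2\sigma$, the first term is at least 1. If $x>2\sigma$, then $x^2+y^2>R^2$, and the inequality holds again. ∎

For isotropic Coulomb friction, $\cos\gamma=\sqrt{1-\eta^2}$. The condition $\eta<1$ is necessary. Any rigid slip occurs if the load cancels its Coulomb forces, and then $\tau^0=\tau$ gives $\eta=1$. The robot can slide arbitrarily fast with $\mathbf e_\perp=0$.

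### D. Limits for Every Odometry Formula

An *odometry formula* is any function, linear or not, from readings to twists. Each pair of wheels provides its own yaw rate,

$$\omega_{jk}=\operatorname{Im}\frac{m_j-m_k}{p_j-p_k}=\langle c_{jk}^0,m\rangle.$$

**Theorem 3.** *Let errors be measured in the worst case over feasible fields.*

*(a) For every layout, every $\gamma<\pi/2$ and every reading, the twist error of any odometry formula is at least half that of least squares.*

*(b) For every layout and $\gamma=0$, the feasible yaw rates form the interval $[\min\omega_{jk},\max\omega_{jk}]$. Consequently*

$$\omega^\star=\tfrac12\left(\min\omega_{jk}+\max\omega_{jk}\right)$$

*minimizes the yaw-rate error for each reading.*

*(c) On a rectangle, there are readings of any prescribed residual norm at which every formula has yaw-rate error at least $\|e\|/(d\cos\gamma)$. Least squares has error at most $\sqrt2\|e\|/(d\cos\gamma)$ at all readings. For $\gamma=0$, the error of $\omega^\star$ is at most $\|e\|/d$ at all readings.*

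*(d) On a square with $\gamma=0$, there are readings of any prescribed residual norm at which every formula has twist error at least $\sqrt{7/2}\,\|e\|$. The constant $\sqrt7$ in (12) can thus be improved by a factor of at most $\sqrt2$.*

*Proof.* (a) Equal weights in Lemma 2 show that $\hat u$ is itself feasible. For a feasible $u$, any estimate is at distance at least $\|u-\hat u\|/2$ from $u$ or from $\hat u$. This is the standard argument for interpolatory algorithms [14].

(b) Take real weights $\lambda\in\mathcal Z_0$ with sum 1. In the notation of (10), force and moment balance give the yaw rate of $P_\lambda m$ as

$$\frac1V\sum_j\lambda_j\,q_j\times m_j=\sum_{j<k}\frac{\lambda_j\lambda_kd_{jk}^2}{V}\,\omega_{jk}.$$

This is a planar form of Jacobi's expression of a regression slope as an average of pairwise slopes (compare [12]). By Lemma 2, every feasible yaw rate lies in the interval. Weights supported on one pair attain each endpoint. Interpolating between these two weight vectors attains every value in between.

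(c) Let $c$ and $c'$ be the couples (17) on two opposite short sides, and take $m=c-c'$. This vector is internal, so $e=m$, and $\|m\|=2/(d\cos\gamma)$. By (6), both $\langle c,m\rangle$ and $\langle c',m\rangle$ are feasible yaw rates. They differ by $\|m\|^2$, so every estimate misses one of them by at least $\|e\|/(d\cos\gamma)$. Rescaling $m$ gives any residual norm. The bound for least squares follows from (13).

For $\gamma=0$, couples on disjoint pairs are orthogonal. Couples that share a wheel have a nonnegative inner product, because three corners of a rectangle form no obtuse angle. The difference of any two couples is therefore an internal force of norm at most $2/d$. The interval in (b) has length at most $2\|e\|/d$.

(d) Scale the square so that

$$p=(1+i,\ -1+i,\ -1-i,\ 1-i), \tag{18}$$

and let $m=(0,0,7-2i,5+2i)$. By (2), $\|e\|^2=82-12^2/4-16^2/8=14$.

The field $u=0$ is feasible, since wheels 1 and 2 do not slip. The field $u_j'=\frac72i(p_j-p_2)$ has $s_2=0$ and $s_3=2i$, so it is feasible with $f=(0,i,-i,0)$. As $\|u'\|=14$, every estimate has error at least $7=\sqrt{7/2}\,\|e\|$. Again $m$ may be rescaled. ∎

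Adding a rigid field to a reading shifts all its feasible fields equally. These lower bounds therefore apply around every nominal motion.

### E. Noise, Preintegration and Calibration

Suppose the measured reading is $m'=m+w$, where $u$ is feasible for $m$. Let $\hat u'$, $\hat\omega'$ and $e'$ be computed from $m'$. Writing $P_zm=P_zm'-P_zw$ and using Lemma 2 and (13) gives

$$\|u-\hat u'\|\le\sqrt{\kappa^2-1}\,\|e'\|+\kappa\|w\|,\qquad |\omega-\hat\omega'|\le\chi\|e'\|+\frac{\sqrt2\,\|w\|}{d\cos\gamma}. \tag{19}$$

The term $w$ covers encoder noise and errors in the radii and steering offsets. It also covers elastic creep. If a tire reaches the force $T_j$ only above some slip speed, smaller slips can be moved into $w$, because Lemma 1 places no lower bound on the force of a wheel that does not slip.

The bounds also pass through preintegration. Suppose that $w=0$ and the slip is $\gamma$-balanced throughout an interval. Put $E=\int\|e\|\,dt$ and $L=\int|\hat\nu|\,dt$. The error of the heading increment $\hat\theta$ is at most $\chi E$. Since

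$$|e^{i\theta}\nu-e^{i\hat\theta}\hat\nu|\le|\nu-\hat\nu|+|\theta-\hat\theta||\hat\nu|,$$

the error of the position increment is at most $\big(\sqrt{(\kappa^2-1)/n}+\chi L\big)E$.

It is tempting to infer $w=0$ from a zero residual and agreement with the camera and IMU. That inference fails even when all tires are identical.

**Proposition 2.** *Consider an unloaded, nominally rectangular robot with equal Coulomb limits $T>0$ and wheels 2 and 4 on a diagonal. Let the actuators follow the nominal inverse kinematics of an arbitrary commanded motion. Suppose wheels 2, 3 and 4 are nominal, while wheel 1 has any radius, any steering offset, and any position at distance less than $D$ from both $p_2$ and $p_4$. Then the robot executes exactly the commanded motion. Its noise-free encoder, camera and IMU data coincide with those of the nominal robot.*

*Proof.* Write the true position as $p_1=\alpha p_2+\beta p_4$ with complex $\alpha+\beta=1$. The distance assumption says that $|\alpha|,|\beta|<1$. Every rigid field satisfies $v_1=\alpha v_2+\beta v_4$, so $f=(f_1,-\bar\alpha f_1,0,-\bar\beta f_1)$ is internal for every $f_1$.

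Under the commanded field $u$, only wheel 1 can slip. Let $f_1$ be its Coulomb force, or zero if it does not slip. The other forces are smaller than $T$, so $u$ is an equilibrium.

Let $u+v$ be another equilibrium, with forces $f'$. Monotonicity of Coulomb friction gives $\langle f_j'-f_j,v_j\rangle\le0$ for every $j$. These terms sum to zero, because $f'-f$ is internal. For $j=2,4$ the term is at most $-(T-|f_j|)|v_j|$. Hence $v_2=v_4=0$, and so $v=0$. ∎

Here the residual computed with the nominal intrinsics is zero while wheel 1 is dragged. The no-slip hypothesis in the observability analysis of [1] therefore cannot be replaced by the requirement that all samples pass the gate.

## IV. NUMERICAL EXAMPLES

The bound (12) can be checked by hand. On the square (18), take $s=(0,1,3-i,3+i)$ and $f=(1,-1,0,0)$. Wheel 1 grips, wheel 2 slides along their common side, and the other two wheels have no traction. Then $\|s\|^2=21$ and $\|\Pi s\|^2=49/4+49/8$, so $\|e\|^2=21/8$.

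The robot of [1] is nominally a square with side $0.225$ m. Table I evaluates our formulas for this geometry. The entries are computed values, not measurements.

**TABLE I.** Constants for isotropic Coulomb friction on a square of side 0.225 m (rounded).

| Traction used, $\eta$ | Slip constant $\kappa$ | Yaw-rate constant of least squares [rad/m] | Lower bound for any formula [rad/m] |
|---|---|---|---|
| 0 | 2.83 | 5.44 | 4.44, attained by $\omega^\star$ |
| 0.5 | 3.26 to 5.27 | 6.54 | 5.13 |
| 0.8 | 4.71 to 6.72 | 9.99 | 7.41 |
| 0.95 | 9.05 to 11.06 | 19.88 | 14.23 |
| 1 | $\infty$ | $\infty$ | $\infty$ |

For the unloaded robot with exact readings, a gate of 1 mm/s limits the velocity error of the centre to 1.33 mm/s. It limits the heading error over a 0.1 s camera interval to 0.55 mrad. Using 80% of the traction less than doubles the heading bound.

## V. CONCLUSION AND FUTURE WORK

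For a rigid planar robot with known intrinsics and a load below its traction limit, the encoder residual bounds both slip and odometry error without knowledge of the individual friction magnitudes. We determined the slip constant exactly for every layout in the unloaded isotropic case, and the yaw-rate constant for every $\gamma<\pi/2$. The lower bounds show how little room remains. Another encoder-only formula can gain at most a factor of 2 in worst-case twist error. In the unloaded isotropic case, another four-wheel layout can raise the guaranteed visible share of squared slip from the square's 12.5% to at most 14.7%.

We have not determined the exact slip constant for $\gamma>0$, the optimal formula for the full twist, or the best four-wheel layout. Our extremal examples also use very unequal traction, so the constants for a prescribed ratio of friction limits remain to be found.
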